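# A Short Convergence Proof for Distributed Optimization of Wireless Networks with Inter-Session Network Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shao and Li proposed a distributed solution for wireless networks with inter-session network coding, in which a Markov chain schedules hyperlinks while a primal-dual algorithm updates rates and prices. Their main theorem states that this solution converges to the optimum with probability one, without time-scale separation. In this paper, we give a short, self-contained proof. The setting is theirs: bounded iterates, their summability conditions on step sizes and update intervals, and utilities with finite slope at zero, taken as usual to be strictly concave and differentiable. Both rates and prices are shown to converge, even when the optimal prices are not unique. The proof applies one distance inequality at suitably chosen reference points. It needs no mixing-time bound, limiting differential equation or invariance principle.**

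## I. Introduction

Inter-session network coding lets one wireless broadcast serve several unicast sessions. Shao and Li [1] combined session decomposition [2] with Markov approximation [3] to obtain a distributed solution for utility maximization in such networks. Their main result [1, Theorem 1] is convergence with probability one under diminishing step sizes. Its proof is deferred to a technical report [4], which we have not been able to consult. We therefore compare our argument with the proofs for the closest algorithms.

Those proofs handle the scheduling chain in two ways. The first bounds its mixing time, and with it the bias of the measured service rates [5, 6]. These quantitative bounds also allow [6] to treat a single-hop dual algorithm without assuming bounded iterates. The second passes to a differential equation [7], using the theory of stochastic approximation with controlled Markov noise [8]. The argument in [7] relies on a Lipschitz update map and a unique equilibrium. In [1], the routing and coding decisions are discontinuous in the prices, and the optimal prices need not be unique.

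Primal-dual algorithms present a further difficulty: the drift of the usual Lyapunov function can vanish at points that are not optimal. In continuous time this is resolved by an invariance principle [9, 10]. A recent stochastic treatment of smooth augmented Lagrangians [11] combines the Robbins–Siegmund theorem, an invariance argument for limiting trajectories, and a countable dense set of optimal points.

Our contribution is a proof of [1, Theorem 1], for strictly concave utilities and under the assumptions of [1], that avoids this machinery. It rests on the following observations:

- The bias of the schedule is bounded by a one-line identity for the generator of the chain. The routing and coding decisions are removed by a pathwise inequality and never have to be averaged.
- Once finitely many scalar series converge, a single distance inequality holds for all reference points at once, optimal or not. The rest of the proof is deterministic.
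- Taking a saddle point $(\hat x,\hat r)$ as reference point gives convergence of the rates. Taking $(x,\hat r)$, with $x$ arbitrary, then shows that every cluster point of the prices is optimal. This step replaces the invariance principle.

Most ingredients are classical. The split of the noise into a bias and a martingale is used in [5]. The distance inequality and the averaging of iterates come from subgradient methods for saddle points [12, 13]. Lemma 3 is a crossing argument of the kind used in [14], and the passage from an optimal cluster point to a limit is the quasi-Fejér argument, as in [15]. What we add is their arrangement, in particular the second choice of reference point.

Besides basic facts on finite Markov chains, we cite one result from probability: a martingale bounded in $L^2$ converges almost surely [16, Section 12.1]. The companion statement for constant step sizes [1, Theorem 2] is not treated here.

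## II. Cross-layer Optimization with Network Coding and Its Convergence

Subsections A–D restate the model and algorithm of [1] in vector notation. All norms are Euclidean, and the subscripts $k,m,n$ count updates.

### A. Problem Setting and Formulation

The network is a finite hypergraph. A hyperlink $l=(i,J)$ has transmitter $i$, receiver set $J$ and capacity $\lambda_l>0$. Let $\mathcal H$ be the family of independent sets of the conflict graph, including the empty set.

Each commodity $s$ in a finite set $S$ has a source $o_s$, a destination $t_s$, a rate $x^s\ge0$ and a utility $U_s$. Put $U(x)=\sum_s U_s(x^s)$. A session is either a single commodity or one of a fixed family of sets of commodities that may be coded together. The price vector is $r=(r_i^s)_{s\in S,\,i\ne t_s}\ge0$, with the convention $r^s_{t_s}=0$. The matrix $B$ extracts the source prices: $(Br)^s=r^s_{o_s}$.

An *action* of $l=(i,J)$ selects a session and, for each commodity in it, either a receiver in $J$ or no flow. We identify an action with the vector of outflow minus inflow that it produces at unit rate, indexed like $r$. The actions of $l$ form a finite set $A_l$. The back-pressure weight [1, (8)–(10)] is

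$$
w_l(r)=\max_{a\in A_l}\langle a,r\rangle=\max_{\text{sessions }c}\ \sum_{s\in c}\max_{j\in J}\,(r_i^s-r_j^s)_+ . \tag{1}
$$

The weight of $h\in\mathcal H$ is $W_h(r)=\sum_{l\in h}\lambda_l w_l(r)$.

### B. Markov Approximation

Fix $\beta>0$ and define

$$
G(r)=\frac1\beta\log\sum_{h\in\mathcal H}e^{\beta W_h(r)},\qquad p_h(r)=e^{\beta(W_h(r)-G(r))}. \tag{2}
$$

In [1, (13)–(14)], the entropy-regularized utility maximization problem is written as the saddle point problem for

$$
L(x,r)=U(x)-\langle x,Br\rangle+G(r),\qquad x,r\ge0 . \tag{3}
$$

Thus an *optimum* is a saddle point of $L$, that is, a pair $(\hat x,\hat r)\ge0$ with

$$
L(x,\hat r)\le L(\hat x,r)\qquad\text{for all }x,r\ge0. \tag{4}
$$

Equivalently, $\hat x$ maximizes $L(\cdot,\hat r)$ and $\hat r$ minimizes $L(\hat x,\cdot)$. Each $W_h$ is convex and continuous, and hence so is $G$.

### C. The Markov Chain

At prices $r$, the schedule is a continuous-time Markov chain on $\mathcal H$ with generator $Q(r)$. An idle hyperlink $l$ with no active interferer starts at rate $\lambda_l e^{\beta\lambda_l w_l(r)}$, and an active one stops at rate $\lambda_l$.

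The matrix $Q(r)$ is continuous in $r$. The chain is irreducible, since every state communicates with the empty set. By detailed balance, its stationary distribution is the row vector $p(r)$ in (2).

### D. Distributed Solution

The $m$th update interval has deterministic length $T_m>0$. Let $\mathcal F_m$ be the history up to its start. Throughout the interval, the $\mathcal F_m$-measurable state $y_m=(x_m,r_m)\ge0$ is held fixed, and the chain runs with generator $Q(r_m)$ from its current state. Let $\bar p_h(m)$ be the fraction of the interval spent in $h$.

While active, hyperlink $l$ serves at rate $\lambda_l$ using an action $a_l(m)$ that attains the maximum in (1) at $r_m$. Ties are broken arbitrarily. The measured average of outflow minus inflow is therefore

$$
g_m=\sum_{h\in\mathcal H}\bar p_h(m)\sum_{l\in h}\lambda_l\,a_l(m). \tag{5}
$$

With deterministic step sizes $\epsilon_m>0$, the stochastic primal-dual algorithm [1, (20)] reads

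$$
y_{m+1}=[\,y_m+\epsilon_m d_m\,]_+,\qquad d_m=\big(\nabla U(x_m)-Br_m,\ \ B^Tx_m-g_m\big). \tag{6}
$$

### E. Convergence Properties

We make the following assumptions.

**(A1)** Each $U_s$ is strictly concave and differentiable on $[0,\infty)$, with $U_s'(0)<\infty$.

**(A2)** With probability one, $\sup_m\|y_m\|<\infty$. The bound may be random.

Boundedness and $U_s'(0)<\infty$ are assumed in [1] just before its Theorem 1. Strict concavity is the customary assumption on utilities, which [1] leaves implicit. Section III illustrates its role.

**Theorem 1.** *Assume (A1), (A2) and*

$$
\sum_m\epsilon_m=\infty,\qquad\sum_m\epsilon_m^2<\infty,\qquad\sum_m\frac{\epsilon_m}{T_m}<\infty. \tag{7}
$$

*Then optima exist, they all have the same rate vector $\hat x$, and with probability one $(x_m,r_m)$ converges to an optimum. The choice $\epsilon_m=1/m$, $T_m=m$ satisfies (7).*

In particular, if the optimal price vector $\hat r$ is unique, the limit is $(\hat x,\hat r)$. The additional condition in [1] that $T_m$ be increasing is not needed.

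### F. Proof of Theorem 1

The first lemma contains all the probability in the proof.

**Lemma 1.** *For every $h\in\mathcal H$ and every continuous real function $\varphi$ of the prices, the series $\sum_m\epsilon_m\,\varphi(r_m)\,\big(\bar p_h(m)-p_h(r_m)\big)$ converges with probability one.*

*Proof.* Fix a positive integer $R$. By irreducibility, the left kernel of $Q(r)$ is spanned by $p(r)$, so it contains no nonzero vector whose entries sum to zero. By continuity and compactness, there is a constant $C_R$ such that $\|v\|\le C_R\|vQ(r)\|$ for all zero-sum row vectors $v$ and all $\|r\|\le R$.

Write $Q=Q(r_m)$, and let $\nu$ be the point mass at the state of the chain at the start of interval $m$. The vector $v=\mathbb E[\bar p(m)\mid\mathcal F_m]-p(r_m)$ has zero sum, and

$$
vQ=\frac1{T_m}\int_0^{T_m}\nu e^{tQ}Q\,dt=\frac{\nu e^{T_mQ}-\nu}{T_m}.
$$

Hence $\|v\|\le2C_R/T_m$ whenever $\|r_m\|\le R$.

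Put $\xi_m=\mathbf 1_{\{\|r_m\|\le R\}}\,\varphi(r_m)\,(\bar p_h(m)-p_h(r_m))$. This variable is $\mathcal F_{m+1}$-measurable, and there is a constant $C$ with $|\xi_m|\le C$ and $|\mathbb E[\xi_m\mid\mathcal F_m]|\le C/T_m$ for all $m$. By (7), the series $\sum_m\epsilon_m\mathbb E[\xi_m\mid\mathcal F_m]$ converges absolutely, and the partial sums of $\sum_m\epsilon_m(\xi_m-\mathbb E[\xi_m\mid\mathcal F_m])$ form a martingale bounded in $L^2$. So, with probability one, $\sum_m\epsilon_m\xi_m$ converges for every integer $R$. By (A2), on almost every path some $R$ makes all the indicators equal to one. ∎

Apply Lemma 1 with $\varphi=1$ and $\varphi=W_h$ for each $h$. From now on, fix a bounded sample path on which these $2|\mathcal H|$ series converge. Almost every path has these properties.

The derivatives $U_s'$ are finite and monotone, and $g_m$ is bounded, so $\|d_m\|\le K$ for some $K>0$ on this path. Since $[\cdot]_+$ is nonexpansive,

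$$
\|y_{m+1}-y_m\|\le K\epsilon_m. \tag{8}
$$

For a reference point $y=(x,r)\ge0$, define the continuous convex function

$$
\Gamma_y(x',r')=L(x,r')-L(x',r),\qquad x',r'\ge0 .
$$

**Lemma 2.** *For every $y\ge0$, there is a convergent real series $\sum_m\eta_m$ such that, for all $m$,*

$$
\|y_{m+1}-y\|^2\le\|y_m-y\|^2-2\epsilon_m\Gamma_y(y_m)+\eta_m . \tag{9}
$$

*Proof.* Put $D_h=W_h(r)-W_h(r_m)$ and $\zeta_m=\sum_h(\bar p_h(m)-p_h(r_m))D_h$. The series $\sum_m\epsilon_m\zeta_m$ converges, being a linear combination of the $2|\mathcal H|$ series above. By (2) and Jensen's inequality,

$$
G(r)-G(r_m)=\frac1\beta\log\sum_hp_h(r_m)e^{\beta D_h}\ \ge\ \sum_hp_h(r_m)D_h .
$$

By (1) and the choice of $a_l(m)$, we have $\langle a_l(m),r-r_m\rangle\le w_l(r)-w_l(r_m)$. So (5) gives

$$
\langle g_m,r-r_m\rangle\le\sum_h\bar p_h(m)D_h\le G(r)-G(r_m)+\zeta_m .
$$

Together with the concavity of $U$, this yields

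$$
\begin{aligned}
\langle d_m,y_m-y\rangle&=\langle\nabla U(x_m),x_m-x\rangle+\langle x,Br_m\rangle-\langle x_m,Br\rangle+\langle g_m,r-r_m\rangle\\
&\le L(x_m,r)-L(x,r_m)+\zeta_m=-\Gamma_y(y_m)+\zeta_m .
\end{aligned}
$$

Now expand $\|y_{m+1}-y\|^2\le\|y_m-y+\epsilon_md_m\|^2$ and take $\eta_m=2\epsilon_m\zeta_m+K^2\epsilon_m^2$. ∎

**Lemma 3.** *If $y\ge0$ and $\|y_m-y\|$ converges, then $\Gamma_y(y')\le0$ at every cluster point $y'$ of $(y_m)$.*

*Proof.* Otherwise there are $\delta,\rho>0$ such that $\Gamma_y\ge\delta$ within distance $2\rho$ of $y'$. Take any $m$ with $\|y_m-y'\|\le\rho$. There is a first $n>m$ with $\|y_n-y'\|>2\rho$, since otherwise (9) and $\sum_k\epsilon_k=\infty$ would drive $\|y_n-y\|^2$ to $-\infty$. By (8), $\sum_{k=m}^{n-1}\epsilon_k\ge\rho/K$. Summing (9) gives

$$
\frac{2\delta\rho}{K}\le\|y_m-y\|^2-\|y_n-y\|^2+\sum_{k=m}^{n-1}\eta_k .
$$

We may take $m$ arbitrarily large, and the right side then tends to zero. This is a contradiction. ∎

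*Proof of Theorem 1.*

*Step 1: An optimum exists.* By (9), for every $y\ge0$ the sums $\sum_{m\le n}\epsilon_m\Gamma_y(y_m)$ are bounded above. Let $\hat y$ be a cluster point of the bounded averages $\sum_{m\le n}\epsilon_my_m\big/\sum_{m\le n}\epsilon_m$. Since $\Gamma_y$ is convex and continuous and $\sum_m\epsilon_m=\infty$, we get $\Gamma_y(\hat y)\le0$ for every $y\ge0$. This is (4).

*Step 2: The distance to any optimum $\hat y=(\hat x,\hat r)$ converges.* By (4), $\Gamma_{\hat y}\ge0$. So (9) shows that $\|y_m-\hat y\|^2+\sum_{k\ge m}\eta_k$ is nonincreasing. It is bounded below, and its second term tends to zero.

*Step 3: The rates converge.* Let $(x',r')$ be a cluster point of $(y_m)$. Lemma 3 with $y=\hat y$, followed by (4), gives

$$
L(x',\hat r)\ge L(\hat x,r')\ge L(\hat x,\hat r).
$$

By strict concavity, $\hat x$ is the only maximizer of $L(\cdot,\hat r)$, so $x'=\hat x$. Hence $x_m\to\hat x$. Since $\hat y$ was an arbitrary optimum, all optima have the same rate vector.

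*Step 4: The prices converge.* For every $x\ge0$, Steps 2 and 3 show that

$$
\|y_m-(x,\hat r)\|^2=\|y_m-\hat y\|^2+\|x_m-x\|^2-\|x_m-\hat x\|^2
$$

converges. So Lemma 3 also applies with $y=(x,\hat r)$. At a cluster point $(\hat x,r')$ of $(y_m)$, it gives, together with (4),

$$
L(x,r')\le L(\hat x,\hat r)\le L(\hat x,r)\qquad\text{for all }x,r\ge0 .
$$

Thus $(\hat x,r')$ is an optimum. By Step 2, the distance from $y_m$ to it converges. This distance tends to zero along a subsequence, so $y_m\to(\hat x,r')$. ∎

## III. An Example

The following example is not needed for the proof, but it explains the form of Theorem 1. Consider the relay hyperlink of the cross network in [1] in isolation. One node is the source of two commodities, which may be coded together, and it reaches both destinations over one hyperlink of unit capacity. With rates $x=(u,v)$ and source prices $\sigma,\tau$,

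$$
L=U_1(u)+U_2(v)-u\sigma-v\tau+\frac1\beta\log\big(1+e^{\beta(\sigma+\tau)}\big).
$$

Take $U_s(\cdot)=\log(1+\cdot)$, and let $\theta\in(0,1)$ solve $\theta=1/(1+e^{-2\beta/(1+\theta)})$. The optima are given by $u=v=\theta$ and $\sigma=\tau=1/(1+\theta)$. The price of each commodity at the other commodity's destination does not enter $L$ and is arbitrary. Optimal prices are therefore not unique, and convergence to "the optimum" must in general mean convergence to some optimum.

Next, $\Gamma_{\hat y}(\hat x,r)=0$ whenever $\sigma+\tau=2/(1+\theta)$, although such a point is optimal only if $\sigma=\tau$. So showing that the gap $\Gamma_{\hat y}$ vanishes does not identify the prices. This is the purpose of Step 4.

Finally, replace both utilities by the identity function. As long as $u,v,\sigma,\tau$ stay positive, each update multiplies $(u-v)^2+(\sigma-\tau)^2$ by exactly $1+\epsilon_m^2$, whatever the schedule does. This quantity is zero at every optimum. Without strict concavity, the algorithm can thus have an undamped oscillation.

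## IV. Conclusions

In this paper, we gave a short proof of the convergence theorem of Shao and Li. For strictly concave differentiable utilities with finite slope at zero, bounded iterates, and step sizes and update intervals satisfying (7), the rates and prices converge to an optimum with probability one. The Markov chain enters only through $2|\mathcal H|$ convergent series. The existence of an optimum, the convergence of the rates and the convergence of the prices then all follow from inequality (9).
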